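# Tight Limits on Coordinated Byzantine Attack Design in Distributed Filtering with Partial Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how well a coordinated attack can be designed against the consensus-based filter of Moradi et al., in which agents share $l$ of their $m$ state entries. Byzantine agents jointly choose their selection matrices and attack covariance, under an energy budget, to maximize the network-wide mean squared error (NMSE) added in one filtering step. We show that, unless $\mathrm{NP}=\mathrm{RP}$, the best approximation ratio of a randomized polynomial-time design is
$$\min\left\{\Big(\frac{m}{1+\ln m}\Big)^{1/3},\ \frac{m/l}{1+\ln(m/l)}\right\}$$
up to universal constants, for all $l\le m$. A semidefinite design attains this ratio on every network, for any number of Byzantine agents. The matching lower bound holds on connected networks with stable error dynamics. It also holds for the exact steady-state NMSE increase when the circular shift of the selection matrices is coprime to $m$.

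## I. Introduction

Cyber-physical systems often track a dynamic state through agents that exchange local estimates, as in consensus-based Kalman filtering [2]. The same exchanges allow Byzantine agents to spread false data. Assessing a filter therefore requires finding the most harmful attack that a stealthiness constraint permits.

Optimal attacks have been studied in several settings. Linear stealthy attacks on remote estimators are characterized in [3], while [4] optimizes the Byzantine set and the perturbation covariance in a consensus filter. On the negative side, [5] shows that choosing which sensors to remove from a centralized Kalman filter admits no constant-factor approximation.

Partial sharing was introduced to save communication [6] and was later proposed as a defense in filtering [1] and federated learning [7]. For their Byzantine-resilient consensus-based distributed filter (BR-CDF), Moradi, Gogineni, Venkategowda, and Werner [1] formulate an attack with two design variables. They optimize the selection matrices by block coordinate descent for a given covariance, and the covariance by semidefinite programming (SDP) for given selection matrices. They do not bound the distance between these designs and the worst attack, which optimizes both.

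The joint design is a form of sparse principal component analysis (PCA) with one sparsity budget per agent. For a single budget, Chan, Papailiopoulos, and Rubinstein [8] obtain a ratio equal to the cube root of the total dimension, and [9], [10] study SDP relaxations. Structured supports are considered in [11]. In a network, however, the total dimension grows with the number of attackers. The eigenvector truncation in [8] extends directly and avoids this growth, but guarantees only the ratio $m/l$. Tight thresholds are known for constraint problems over large alphabets [12], [13] and for semidefinite forms on the hypercube [14], where every variable has a fixed weight. An attacker can instead concentrate its energy on a few agents. Such ratio objectives are a known obstacle to hardness proofs [15].

This paper settles the approximability of the joint design for the one-step objective of [1]. Define
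$$\rho=\min\left\{\Big(\frac{m}{1+\ln m}\Big)^{1/3},\ \frac{m/l}{1+\ln(m/l)}\right\}.\tag{1}$$
We give a randomized polynomial-time design with ratio $O(\rho)$ on every network. For $l=1$, this improves the ratio $m$ to $O((m/\ln m)^{1/3})$. We then prove that no polynomial-time algorithm returns attacks with ratio $10^{-5}\rho$, unless $\mathrm{NP}=\mathrm{RP}$. The constants are not optimized, so the lower bound describes growth in $m$ and $m/l$ and gives no information for small states.

Section II presents the model, and Section III proposes the design. Section IV analyzes its performance, and Section V proves the lower bound. Section VI gives examples, and Section VII concludes the article.

***Mathematical Notations***: We write $[n]=\{1,\dots,n\}$, and $\mathbf e_a$ is the $a$th standard basis vector. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The sum of the absolute entries of a vector or matrix is $\|\cdot\|_1$, and $\|\cdot\|_0$ counts nonzero entries. The diagonal part of $X$ is $\mathrm{Diag}(X)$, and $\succcurlyeq$ is the semidefinite order. For a random variable $Z$, $\|Z\|_{L_2}=(\mathbb EZ^2)^{1/2}$. Auxiliary symbols of Sections III and IV are reused in Section V.

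## II. System Model and Byzantine Attack Strategy

We follow the model of [1]. An undirected network of $L$ agents observes
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=H_ix(k)+v_i(k),$$
where $x(k)\in\mathbb R^m$ and the independent white Gaussian noises have covariances $Q$ and $R_i$. Agent $i$, with neighbor set $\mathcal N_i$, runs
$$\hat x_i(k+1)=A\hat x_i(k)+K_i\big(y_i(k)-H_i\hat x_i(k)\big)+C_i\sum_{j\in\mathcal N_i}S_j(k)\big(\hat x_j(k)+\delta_j(k)-\hat x_i(k)\big).$$
The diagonal selection matrix $S_j(k)$ has $l$ ones and $m-l$ zeros on its diagonal, which is circularly shifted by $\tau$ positions at every instant. The steady-state gains are $K_i=AP_iH_i^\top(R_i+H_iP_iH_i^\top)^{-1}$ and
$$C_i=\gamma A\bar M_i^{-1},\qquad \bar M_i=P_i^{-1}+H_i^\top R_i^{-1}H_i,\qquad P_i=A\bar M_i^{-1}A^\top+Q.\tag{2}$$

The perturbation $\delta_j(k)$ vanishes unless $j$ belongs to the Byzantine set $\mathcal B$ and $k\ge k_0$. The stacked Byzantine perturbation is zero-mean, white, Gaussian, and independent of the other data. Its covariance satisfies $\mathrm{tr}\,\Sigma\le\eta$, and by scaling we take $\eta=1$.

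Let $\mathcal B_q=\mathcal N_q\cap\mathcal B$. The attack adds to the network error covariance a matrix $\Delta(k)$ satisfying
$$\Delta(k+1)=\tilde A(k)\Delta(k)\tilde A^\top(k)+\Gamma(k)\Sigma\Gamma^\top(k),\qquad\Delta(k_0)=0.\tag{3}$$
Block $(q,i)$ of $\Gamma(k)$ is $C_qS_i(k)$ if $i\in\mathcal B_q$ and zero otherwise. The matrix $\tilde A(k)$ is the block-diagonal matrix with blocks $A-K_iH_i$, plus a consensus term of norm at most $2L\max_i\|C_i\|$.

For $u=(u_i)_{i\in\mathcal B}$ with $u_i\in\mathbb R^m$, define $U\succcurlyeq0$ by
$$F(u)=u^\top Uu=\sum_{q=1}^L\Big\|C_q\sum_{i\in\mathcal B_q}u_i\Big\|^2,\tag{4}$$
and assume $U\ne0$. Let $S(k)$ be the block-diagonal matrix of the Byzantine selection matrices, and put $S=S(k_0)$. The design objective of [1, Sec. VI] is
$$\mathrm{tr}\,\Delta(k_0+1)=\mathrm{tr}(US\Sigma S).$$

Call $u\neq0$ *admissible* if $\|u_i\|_0\le l$ for all $i$, and call $F(u)/\|u\|^2$ its *value*. An admissible $u$ yields an attack of the same value, with $\Sigma=uu^\top/\|u\|^2$ and $S$ covering its support. Conversely, splitting $S\Sigma S$ into rank-one terms yields an admissible vector of value at least $\mathrm{tr}(US\Sigma S)/\mathrm{tr}(S\Sigma S)$. The joint design is therefore
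$$\mathrm{OPT}=\max\{F(u)/\|u\|^2:\ u\text{ admissible}\}.\tag{5}$$
An algorithm has *ratio* $\beta\ge1$ if it returns an attack achieving at least $1/\beta$ of the optimum. A randomized algorithm must do so with probability at least $2/3$.

## III. Coordinated Byzantine Attack Design

We relax (5) to
$$\mathrm{SDP}=\max\big\{\mathrm{tr}(UX):\ X\succcurlyeq0,\ \ \mathrm{tr}X=1,\ \ \|X_{ii}\|_1\le l\,\mathrm{tr}X_{ii},\ \ X_{ii}\preccurlyeq l\,\mathrm{Diag}(X_{ii})\ \ \forall i\in\mathcal B\big\},\tag{6}$$
where $X_{ii}$ is the diagonal block of agent $i$. The last two constraints are blockwise versions of sparse PCA constraints; see [9], [10]. By the Cauchy–Schwarz inequality, $uu^\top$ is feasible for every admissible unit vector. Hence $\mathrm{OPT}\le\mathrm{SDP}$.

Algorithm 1 divides the entries of each agent into a small heavy set and a light remainder. It rounds the heavy entries by Gaussian thresholding. For the light entries, it discards the correlations between agents and coordinates them through one common index $a$. This use of basis vectors and columns is modeled on [8]. Let $\mathcal T$ keep the $l$ entries of largest magnitude in each block and set the others to zero.

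**Algorithm 1: Joint attack design**

1. Find an optimal $X$ in (6). Put $\xi_i=(\mathrm{tr}X_{ii})^{1/2}$ and $\sigma_{ia}=[X_{ii}]_{aa}^{1/2}$.
2. For each $r\in\{m/l,\ m^{1/3}(1+\ln m)^{2/3}\}$:
   - Let $\mathcal H_i$ index the $\min\{m,\lfloor rl\rfloor\}$ columns of $X_{ii}$ with largest $\ell_1$ norm. Obtain $Y_i$ by setting these rows and columns to zero. Put $M_i=Y_i/\xi_i$, with $M_i=0$ if $\xi_i=0$.
   - For each $a\in[m]$, form the candidates $z^a=(\xi_i\mathbf e_a)_i$ and $\tilde z^a=(M_i\mathbf e_a)_i$.
   - For standard normal $g$, define $t\ge0$ and $\nu$ by $\Pr(|g|>t)=1/r$ and $\nu=\mathbb E[|g|\mathbb 1\{|g|>t\}]$. For each of $60m^3$ independent samples $\zeta\sim\mathcal N(0,X)$, form the candidate
$$f_{ia}=\nu^{-1}\sigma_{ia}\,\mathrm{sign}(\zeta_{ia})\,\mathbb 1\{a\in\mathcal H_i,\ |\zeta_{ia}|>t\sigma_{ia}\}.$$
3. Over all candidates $z$ with $F(z)>0$, return the vector $\mathcal T(Uz)$ of largest value.

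The running time is polynomial in $m$ and the size of the network. As is customary, we ignore round-off in solving the SDP and in Gaussian sampling.

## IV. Performance Analysis

Step 3 is a truncated power iteration [16]. We analyze it through a blockwise version of the squared $k$-support norm of [17],
$$\Omega(z)=\sum_{i}\inf\Big\{\sum_a z_{ia}^2/\lambda_a:\ 0\le\lambda_a\le1,\ \sum_a\lambda_a\le l\Big\},$$
where $0/0=0$. For admissible $z$, $\Omega(z)=\|z\|^2$. Choosing $\lambda_a=\min\{1,l/\|z_i\|_0\}$ or $\lambda_a=\min\{1,l|z_{ia}|/\|z_i\|_1\}$ on the support gives, respectively,
$$\Omega(z)\le\sum_i\Big(1+\frac{\|z_i\|_0}{l}\Big)\|z_i\|^2,\qquad \Omega(z)\le\sum_i\Big(\|z_i\|^2+\frac{\|z_i\|_1^2}{l}\Big).\tag{7}$$

**Lemma 1.** *If $F(z)>0$, then $u=\mathcal T(Uz)$ has value at least $F(z)/\Omega(z)$.*

*Proof.* Put $y=Uz$. Every feasible $\lambda$ satisfies $\sum_a\lambda_ay_{ia}^2\le\|u_i\|^2$. Hence $F(z)=y^\top z\le\|u\|\,\Omega(z)^{1/2}$. Also $\|u\|^2=u^\top Uz\le(F(u)F(z))^{1/2}$. Together these give $F(u)/\|u\|^2\ge\|u\|^2/F(z)\ge F(z)/\Omega(z)$. ∎

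**Theorem 1.** *There is a universal constant $c_0$ such that, for every network, all gains $C_q$, and all $l\le m$, Algorithm 1 returns with probability at least $2/3$ an attack whose value $\mathrm{ALG}$ satisfies*
$$\mathrm{ALG}\le\mathrm{OPT}\le\mathrm{SDP}\le c_0\,\rho\,\mathrm{ALG}.$$

*Proof.* Fix one of the two values of $r$. Both lie in $[1,m]$. Write $\zeta=\zeta^{\mathrm H}+\zeta^{\mathrm L}$, where $\zeta^{\mathrm H}$ retains the entries in the sets $\mathcal H_i$. Since
$$\mathrm{SDP}=\mathbb EF(\zeta)\le2\,\mathbb EF(\zeta^{\mathrm H})+2\,\mathbb EF(\zeta^{\mathrm L}),$$
one of the last two expectations is at least $\mathrm{SDP}/4$.

*Light entries.* The vector $\zeta^{\mathrm L}_i$ has covariance $\xi_iM_i$. For each agent $q$, with sums over $i\in\mathcal B_q$, the Minkowski and Cauchy–Schwarz inequalities give
$$\begin{aligned}\mathbb E\Big\|C_q\sum_i\zeta_i^{\mathrm L}\Big\|^2&\le\Big(\sum_i\sqrt{\xi_i\,\mathrm{tr}(C_qM_iC_q^\top)}\Big)^2\le\Big(\sum_i\xi_i\Big)\sum_i\mathrm{tr}(C_qM_iC_q^\top)\\&=\sum_{a=1}^m\Big(C_q\sum_iz_i^a\Big)^\top\Big(C_q\sum_i\tilde z_i^a\Big).\end{aligned}$$
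Lemma 1 gives $F(z)\le\mathrm{ALG}\cdot\Omega(z)$ for every candidate, and $\Omega(z^a)=1$. Summing over $q$, we obtain
$$\mathbb EF(\zeta^{\mathrm L})\le\sum_a\sqrt{F(z^a)F(\tilde z^a)}\le\mathrm{ALG}\,\Big(m\sum_a\Omega(\tilde z^a)\Big)^{1/2}.$$

The column $\ell_1$ norms of $X_{ii}$ sum to at most $l\xi_i^2$. By the choice of $\mathcal H_i$, every column of $Y_i$ has $\ell_1$ norm at most $\xi_i^2/r$, and therefore $\|Y_i\|\le\xi_i^2/r$. It follows that
$$\sum_a\|Y_i\mathbf e_a\|^2\le\|Y_i\|\,\mathrm{tr}Y_i\le\frac{\xi_i^4}{r},\qquad\frac1l\sum_a\|Y_i\mathbf e_a\|_1^2\le\frac{\xi_i^4}{r}.$$
The second bound in (7) now gives $\sum_a\Omega(\tilde z^a)\le2/r$. Thus
$$\mathbb EF(\zeta^{\mathrm L})\le\sqrt{2m/r}\ \mathrm{ALG}.\tag{8}$$

*Heavy entries.* Suppose that $\mathbb EF(\zeta^{\mathrm H})\ge\mathrm{SDP}/4$, and discard entries with $\sigma_{ia}=0$. We use Rietz's projection argument, as in [18]. Gaussian regression and the definition of $\nu$ give $\mathbb E[f(\zeta^{\mathrm H})^\top]=\mathbb E[\zeta^{\mathrm H}(\zeta^{\mathrm H})^\top]$. Hence $f-\zeta^{\mathrm H}$ is uncorrelated with $\zeta^{\mathrm H}$, and $\mathbb EF(f)\ge\mathrm{SDP}/4$.

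Fix $i$, and let $\Phi$ be the correlation matrix of $(\zeta_{ia})_{a\in\mathcal H_i}$. By (6), $\Phi\preccurlyeq lI$, so $\sum_b\Phi_{ab}^2\le l$. Let $I_a=\mathbb 1\{|\zeta_{ia}|>t\sigma_{ia}\}$. This indicator is an even function, so its Hermite expansion has no linear term and
$$\mathbb E[I_aI_b]\le r^{-2}+\Phi_{ab}^2\,r^{-1}.$$
Since $|\mathcal H_i|\le rl$, we get $\mathbb E[I_a(1+l^{-1}\sum_bI_b)]\le3/r$. The first bound in (7) yields
$$\mathbb E\,\Omega(f)\le\kappa:=\frac{3r}{(r\nu)^2}.$$
Here $r\nu=\mathbb E\big[|g|\ \big|\ |g|>t\big]\ge\max\{t,\sqrt{2/\pi}\}$, and $t^2\sim2\ln r$ as $r\to\infty$. Hence $\kappa=O(r/(1+\ln r))$.

The random variable $F(f)-\mathrm{SDP}\cdot\Omega(f)/(8\kappa)$ has mean at least $\mathrm{SDP}/8$. By Lemma 1 and (7), it never exceeds $\mathrm{OPT}\cdot\Omega(f)\le2r\nu^{-2}\,\mathrm{SDP}$. It is therefore positive with probability at least $\nu^2/(16r)\ge1/(8\pi m^3)$. With probability at least $0.9$, some sample makes it positive, and Lemma 1 then gives
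$$\mathrm{SDP}\le8\kappa\,\mathrm{ALG}.\tag{9}$$

*Choice of $r$.* For $r=m/l$ there are no light entries, so (9) gives the second term in (1), up to a constant. For $r=m^{1/3}(1+\ln m)^{2/3}$, both $\sqrt{m/r}$ and $\kappa$ are $O\big((m/(1+\ln m))^{1/3}\big)$. Either (8) or (9) then gives the first term. ∎

**Remark 1.** The value of (6) also serves a defender. It is an efficiently computable upper bound on the one-step damage of every attack in the model, and it is conservative by a factor of at most $c_0\rho$.

## V. Limits of Coordinated Attack Design

This section shows that Theorem 1 is optimal up to a constant. We also consider the exact steady-state NMSE increase,
$$J_\infty=\limsup_{T\to\infty}\frac1T\sum_{k=k_0+1}^{k_0+T}\mathrm{tr}\,\Delta(k).$$

**Theorem 2.** *Fix $l\le m$ and $1\le\beta\le10^{-5}\rho$. Suppose that a polynomial-time algorithm has ratio $\beta$ for (5) on all connected networks with gains (2), $A=I/2$, $Q=H_i=I$, and $\|\tilde A(k)\|^2\le1/2$. Then $\mathrm P=\mathrm{NP}$ if the algorithm is deterministic, and $\mathrm{RP}=\mathrm{NP}$ if it is randomized. If $\tau$ is coprime to $m$, the same holds for maximizing $J_\infty$ over $S(k_0)$ and $\Sigma$.*

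The proof occupies Sections V-A to V-D and relies on one published hardness result. A *unique game* is a bipartite multigraph on $V\cup W$, without isolated vertices, with a permutation $\pi_e$ of $[N]$ on each edge. A labeling $\sigma:V\cup W\to[N]$ satisfies $e=(v,w)$ if $\pi_e(\sigma(v))=\sigma(w)$. The value of the game is the largest fraction of edges that a labeling satisfies.

**Fact** (a consequence of the 2-to-2 Games Theorem [19]; see [20]). *For every $\varepsilon>0$ there is an $N$ for which it is NP-hard to distinguish unique games of value at least $1/2-\varepsilon$ from those of value at most $\varepsilon$.*

Throughout, a random vertex is the corresponding endpoint of a uniform edge. For $D\subseteq W$, we write $\Pr(D)$ for the probability that $w\in D$.

### A. A Test for Consistent Labels

We encode labels by long codes, as in [13]. The following test approximately extracts the linear Fourier coefficients of the attackers' strategy. As in [14], the key point is that a large linear part must involve a large individual coordinate.

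**Lemma 2.** *Let $\phi\in[r]^N$, $s,g\in\{\pm1\}^N$, and $\omega\in\{\pm1\}^r$ be independent and uniform. Put $\Lambda=1+\ln(2r)$. For $f:[r]^N\times\{\pm1\}^N\to\mathbb R^r$, define*
$$\xi^2=\mathbb E\|f(\phi,s)\|_1^2,\qquad z_j=\mathbb E[s_jf_{\phi_j}(\phi,s)],\qquad h(g)=\mathbb E_{\phi,\omega}\big[\omega^\top f\big(\phi,(g_j\omega_{\phi_j})_j\big)\big].$$
*Then:*

*(a) $\|z\|\le\xi$ and $\mathbb E(h(g)-z^\top g)^2\le3\xi^2/r$.*

*(b) $z^\top y\le\xi\big(2\sqrt{\Lambda/r}\,\|y\|+\Lambda\|y\|_\infty\big)$ for all $y\in\mathbb R^N$.*

*Proof.* (a) Expand $f(\phi,s)=\sum_{J\subseteq[N]}\hat f(\phi,J)\prod_{j\in J}s_j$. The Fourier coefficients of $h$ are
$$\hat h(J)=\mathbb E_\phi[\hat f(\phi,J)^\top\chi(\phi,J)],\qquad\chi(\phi,J)=\mathbb E_\omega\Big[\omega\prod_{j\in J}\omega_{\phi_j}\Big]\in\{0,1\}^r.$$
In particular, $\hat h(\{j\})=z_j$. With $\bar\omega=r^{-1}\sum_\alpha\omega_\alpha$, we have
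$$\mathbb E_\phi\|\chi\|^2=\mathbb E_\phi\sum_\alpha\chi_\alpha=r\,\mathbb E\,\bar\omega^{|J|+1}.$$
This equals $0$ for even $|J|$ and $1$ for $|J|=1$. For odd $|J|\ge3$, it is at most $r\,\mathbb E\bar\omega^4\le3/r$. Now apply the Cauchy–Schwarz inequality to each $\hat h(J)$, and use $\sum_J\mathbb E_\phi\|\hat f(\phi,J)\|^2=\mathbb E\|f\|^2\le\xi^2$.

(b) Assume $y\neq0$. Put $T_\alpha=\sum_{j:\phi_j=\alpha}y_js_j$ and $T=\max_\alpha|T_\alpha|$. Then
$$z^\top y=\mathbb E\sum_\alpha f_\alpha T_\alpha\le\xi\|T\|_{L_2}.$$
If $0<\lambda\|y\|_\infty\le1$, then
$$\mathbb E\exp(\pm\lambda T_\alpha)=\prod_j\Big(1+\frac{\cosh(\lambda y_j)-1}{r}\Big)\le\exp(\lambda^2\|y\|^2/r).$$
Hence $\mathbb E\exp(1+\lambda T)\le\exp(\Lambda+\lambda^2\|y\|^2/r)$. The function $\ln^2x$ is concave where $\ln x\ge1$, so Jensen's inequality gives $\|1+\lambda T\|_{L_2}\le\Lambda+\lambda^2\|y\|^2/r$. Taking $1/\lambda=\|y\|/\sqrt{r\Lambda}+\|y\|_\infty$ proves (b). ∎

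### B. Network Construction

*Parameters.* Let $d$ be the power of two in $(\rho/4,\rho/2]$, so that $d>25000\beta$. Let $b$ be the largest power of two not exceeding $(l+1)/2$, so that $l<4b$. Put
$$n=\max\{b,d^2\},\qquad r=\lfloor m/n\rfloor,\qquad\Lambda=1+\ln(2r).$$
Since $n\le m$, we have $2r\ge m/n\ge1$. The function $x/(1+\ln x)$ increases for $x\ge1$, so
$$\frac r\Lambda\ge\frac{m/n}{2(1+\ln(m/n))}.$$
The right side is at least $\rho/2$ if $n=b$, and at least $\rho^3/(2d^2)$ if $n=d^2$. Consequently,
$$d^2\le n,\qquad d\Lambda\le r,\qquad\Lambda\ge3.\tag{10}$$

*Keys.* Order the state coordinates cyclically. For the claim about $J_\infty$, use the order $0,\tau,2\tau,\dots$ modulo $m$. Cut the first $rn$ coordinates into $r$ groups of length $n$, and each group into runs of $b$ consecutive coordinates. Placing a normalized Hadamard basis on each run gives an orthonormal basis $\mathcal O_\alpha$ of group $\alpha$.

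A *key* is a matrix $\Theta=[\theta_1,\dots,\theta_r]$ with $\theta_\alpha\in\pm\mathcal O_\alpha$. Its columns have disjoint supports and nonzero entries $\pm b^{-1/2}$. Hence
$$\|\Theta^\top x\|_1\le b^{-1/2}\|x\|_1\le2\|x\|\qquad\text{whenever }\|x\|_0\le l.\tag{11}$$
For a uniform key, the law of $\Theta\omega$ does not depend on $\omega\in\{\pm1\}^r$. It has mean zero and covariance at most $I/n$.

*Byzantine agents.* Given a unique game, create one Byzantine agent for every tuple $(t,v,o,\phi,s,\Theta)$. Here $t\in[d]$, $v\in V$, $o\in[\deg v]$, $\phi\in[r]^N$, $s\in\{\pm1\}^N$, and $\Theta$ is a key. Each of the $d$ layers indexed by $t$ contains the same number $M$ of agents.

*Regular agents.* Create one regular agent $q$ for each outcome of the following experiment.

1. Draw a random $w\in W$ and a uniform $g\in\{\pm1\}^N$.
2. Independently for each $t\in[d]$, draw a uniform edge $e=(v,w)$ at $w$, and uniform $o,\phi,\omega,\Theta$. Set
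$$s_j=g_{\pi_e(j)}\,\omega_{\phi_j},\qquad i_t=(t,v,o,\phi,s,\Theta),\qquad c_t=\Theta\omega.$$

Join $q$ to $i_1,\dots,i_d$, and join all regular agents by a path. Each $i_t$ is uniform in its layer, because $g$ is uniform and $\pi_e$ is a permutation. The network is therefore connected. Its size is polynomial in that of the game, since $m$ and $N$ are constants.

*Gains.* The gains depend on a set $W'\subseteq W$ of active vertices. Put $c=\sum_tc_t$. Give the Byzantine agents zero gain, and give $q$ the positive semidefinite gain defined by
$$C_q^2=M\Pr(q)\,\mathbb 1\{w\in W'\}\,cc^\top,$$
where $\Pr(q)$ is the probability of the outcome. We call these the *ideal gains*, and bring them into the form (2) in Section V-D. With the ideal gains,
$$\frac{F(u)}{\|u\|^2}=\frac{\mathbb E[\mathbb 1\{w\in W'\}Z^2]}{\sum_t\mathbb E\|u_{i_t}\|^2},\qquad Z=\sum_{t=1}^dc^\top u_{i_t}.\tag{12}$$

### C. Attacks and Labelings

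**Lemma 3.** *If the game has value at least $1/3$ and $\Pr(W')\ge5/6$, then some admissible $u$ has value at least $d/36$ in (12). Each of its blocks is supported on one run.*

*Proof.* Let $\sigma$ be an optimal labeling. Give agent $(t,v,o,\phi,s,\Theta)$ the unit vector $s_j\theta_{\phi_j}$, where $j=\sigma(v)$. The denominator in (12) equals $d$, and $c_t^\top u_{i_t}=g_{\pi_e(\sigma(v))}$. For $t'\ne t$, the term $c_{t'}^\top u_{i_t}$ has mean zero given $(w,g)$. Thus
$$\mathbb E[\mathbb 1\{w\in W'\}\,g_{\sigma(w)}Z]=d\,\Pr(e\text{ is satisfied},\ w\in W')\ge d/6.$$
By the Cauchy–Schwarz inequality, the numerator in (12) is at least $d^2/36$. ∎

A strong attack may concentrate its energy on a small part of the network, so it need not reveal a good labeling of the whole game. We show that it reveals a good partial labeling. Given labels $\sigma(w)$ on $D\subseteq W$, define
$$\mu_v^D(j)=\Pr\big(w\in D,\ \pi_e(j)=\sigma(w)\ \big|\ v\big),\qquad\Psi(D)=\mathbb E_v\|\mu_v^D\|^2.$$

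**Lemma 4.** *From an admissible $u$ of value at least $100$ in (12), one can compute in polynomial time a nonempty set $D\subseteq W'$ and labels on $D$ such that $\Psi(D)\ge\Pr(D)/(4r^4)$.*

*Proof.* Normalize the denominator in (12) to one. Define
$$f_v(\phi,s)=\sum_t\mathbb E_{o,\Theta}\big[\Theta^\top u_{(t,v,o,\phi,s,\Theta)}\big],$$
and let $\xi_v,z_v,h_v$ be the associated quantities in Lemma 2. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb E\xi_v^2\le4d.\tag{13}$$
Define $y_w\in\mathbb R^N$ by $y_w(j)=\mathbb E[z_v(\pi_e^{-1}(j))\mid w]$ for $w\in W'$, and $y_w=0$ otherwise. Put
$$Y=(\mathbb E\|y_w\|^2)^{1/2},\qquad Y_\infty=(\mathbb E\|y_w\|_\infty^2)^{1/2}.$$

*Step 1: the linear part is large.* We remove three terms from $Z$.

First, let $Z'=\sum_tc_t^\top u_{i_t}$. The vector $c-c_t$ is independent of $i_t$, with mean zero and covariance at most $(d/n)I$. By (10),
$$\|Z-Z'\|_{L_2}\le\sqrt{d/n}\,\sum_t(\mathbb E\|u_{i_t}\|^2)^{1/2}\le d/\sqrt n\le1.$$

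Second, let $Z''=\mathbb E[Z'\mid w,g]$. The summands of $Z'$ are independent given $(w,g)$. By (11),
$$\|Z'-Z''\|_{L_2}^2\le\sum_t\mathbb E(c_t^\top u_{i_t})^2\le4.$$

Third, the construction gives $Z''=\mathbb E\big[h_v\big((g_{\pi_e(j)})_j\big)\mid w,g\big]$. Jensen's inequality, Lemma 2(a), (13), and (10) yield
$$\mathbb E\big[\mathbb 1\{w\in W'\}(Z''-y_w^\top g)^2\big]\le12d/r\le4.$$

The triangle inequality now gives $10\le1+2+2+Y$, so $Y\ge5$.

*Step 2: individual coordinates are large.* By Lemma 2(b), (13), and (10),
$$Y^2=\mathbb E_e\sum_jz_v(j)\,y_w(\pi_e(j))\le2\sqrt d\,\big(2\sqrt{\Lambda/r}\,Y+\Lambda Y_\infty\big)\le4Y+2\sqrt d\,\Lambda Y_\infty.$$
Since $Y(Y-4)\ge5$, it follows that
$$\frac{Y_\infty}{2\sqrt d}\ge\frac5{4d\Lambda}\ge\frac1r.\tag{14}$$

*Step 3: thresholding.* This is a level-set rounding, of the kind used for games in [21]. Let $\sigma(w)$ maximize $|y_w(j)|$ over $j$, and put
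$$j_e=\pi_e^{-1}(\sigma(w)),\qquad a_w=\frac{\|y_w\|_\infty}{Y_\infty},\qquad\bar z_v(j)=\frac{|z_v(j)|}{2\sqrt d}.$$
Then $\mathbb Ea_w^2=1$, and $\mathbb E\|\bar z_v\|^2\le1$ by Lemma 2(a) and (13). Also,
$$Y_\infty=\mathbb E[a_w\|y_w\|_\infty]\le\mathbb E[a_w|z_v(j_e)|],$$
so (14) gives $\mathbb E[a_w\bar z_v(j_e)]\ge1/r$. By the Cauchy–Schwarz inequality,
$$\mathbb E\min\{a_w^2,\bar z_v(j_e)^2\}\ge\frac{(\mathbb E[a_w\bar z_v(j_e)])^2}{\mathbb E\max\{a_w^2,\bar z_v(j_e)^2\}}\ge\frac1{2r^2}.$$
For $x>0$, let $D_x=\{w:a_w^2>x\}$ and $\mathcal L_x(v)=\{j:\bar z_v(j)^2>x\}$. The left side above equals
$$\int_0^\infty\mathbb E_v\sum_{j\in\mathcal L_x(v)}\mu_v^{D_x}(j)\,\mathrm dx\le\Big(\int_0^\infty\mathbb E|\mathcal L_x(v)|\,\mathrm dx\Big)^{1/2}\Big(\int_0^\infty\Psi(D_x)\,\mathrm dx\Big)^{1/2}.$$
The first factor on the right is at most one. Therefore $\int_0^\infty\Psi(D_x)\,\mathrm dx\ge1/(4r^4)$, whereas $\int_0^\infty\Pr(D_x)\,\mathrm dx=1$. Some nonempty $D_x$ thus satisfies the claim. There are at most $|W|$ such level sets, all contained in $W'$, and each can be tested in polynomial time. ∎

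### D. Proof of Theorem 2

*Realizing the gains.* Approximate the ideal gains of all agents by rational positive definite matrices $G_q$, closely enough that $U$ changes by at most one in norm. Polynomially many bits suffice. Choose a rational $\epsilon>0$ with $\epsilon G_q\prec I$ for all $q$. Take $A=I/2$, $Q=H_q=I$, $\gamma=1/(5L)$, and
$$P_q=I+\epsilon G_q/4,\qquad R_q=\big((\epsilon G_q)^{-1}-P_q^{-1}\big)^{-1}\succ0.$$
Then (2) holds with $\bar M_q^{-1}=\epsilon G_q$ and $C_q=\gamma\epsilon G_q/2$. Moreover, $A-K_qH_q=A\bar M_q^{-1}P_q^{-1}$ has norm at most $1/2$, so $\|\tilde A(k)\|\le1/2+L\gamma=0.7$.

The network therefore belongs to the class in the theorem. We divide all objectives by the common factor $(\gamma\epsilon/2)^2$. The value of every admissible vector then differs from its value in (12) by at most one.

*One call to the algorithm.* Assume the hypotheses of Lemma 3. An algorithm with ratio $\beta$ for (5) gives a vector whose value in (12) is at least $(d/36-1)/\beta-1>100$.

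For $J_\infty$, let $\bar J$ be the average of $\mathrm{tr}(US(k)\Sigma S(k))$ over $m$ consecutive instants. Taking traces in (3) and using $\|\tilde A(k)\|^2\le1/2$ gives
$$\bar J\le J_\infty\le2\bar J.$$
Take $u$ from Lemma 3 and $\Sigma=uu^\top/\|u\|^2$. Let each Byzantine agent initially select $l$ cyclically consecutive coordinates, starting at the first coordinate of its run. Each shift advances these windows by one position. All windows simultaneously contain their runs at $l-b+1\ge l/2$ instants of every period. This attack therefore has $\bar J\ge\frac{l}{2m}(d/36-1)$.

An algorithm with ratio $\beta$ for $J_\infty$ consequently returns an attack with $\bar J\ge\frac{l}{4\beta m}(d/36-1)$. Since $\tau$ is coprime to $m$, every entry is selected $l$ times per period, so the average of $\mathrm{tr}(S(k)\Sigma S(k))$ is at most $l/m$. Splitting $S(k)\Sigma S(k)$ into rank-one terms at each of the $m$ instants yields an admissible vector whose value in (12) is at least
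$$\frac{d/36-1}{4\beta}-1>100.$$

*Deciding the game.* Apply the Fact with $\varepsilon=1/(24r^4)$. Start with $W'=W$ and repeat the following steps while $\Pr(W')\ge5/6$.

1. Build the network for $W'$ and run the algorithm. Reject if it does not yield a vector of value at least $100$ in (12).
2. Apply Lemma 4, record the labels on $D$, and remove $D$ from $W'$.

Accept if the loop ends without rejection. There are at most $|W|$ rounds. A game of value at least $1/2-\varepsilon\ge1/3$ is never rejected.

Conversely, suppose that the procedure accepts. The removed sets are disjoint and have total probability greater than $1/6$. The vector $\mu_v=\sum_D\mu_v^D$ is nonnegative, and its entries sum to at most one. Label each $v$ by the index of a largest entry of $\mu_v$. The fraction of satisfied edges is at least
$$\mathbb E\|\mu_v\|_\infty\ge\mathbb E\|\mu_v\|^2\ge\sum_D\Psi(D)>\frac1{24r^4}=\varepsilon.$$
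The procedure therefore solves an NP-hard problem in polynomial time.

For a randomized algorithm, repeat each call $O(\ln(2|W|))$ times and keep the best vector. Acceptance always certifies a value greater than $\varepsilon$, so the error is one-sided and $\mathrm{NP}=\mathrm{RP}$. ∎

**Remark 2.** The reduction uses the attacks that the algorithm returns. Theorem 2 concerns their design and makes no claim about algorithms that only estimate $\mathrm{OPT}$.

## VI. Illustrative Examples

We first consider alternating between the two subproblems of [1]. For any $S$, let $\Sigma=uu^\top$ be an optimal covariance, with $Su=u$ and $\|u\|=1$. Every other selection $S'$ satisfies
$$F(S'u)\le\lambda_{\max}(SUS)\|S'u\|^2\le F(u).$$
Thus, even if both subproblems are solved exactly, the alternation can stop at any initial selection.

For example, take a regular hub with gain $I$ and $m/l$ Byzantine leaves, where $l$ divides $m$. Disjoint selections give value $1$, whereas identical selections give $\mathrm{OPT}=m/l$. With one leaf, $l=1$, and hub gain $\mathrm{diag}(1,\epsilon)$, selecting the second entry loses the factor $\epsilon^{-2}$. Alternation therefore has no bounded ratio even for $m=2$, where Algorithm 1 has a constant one.

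Next, suppose that $U$ in (5) may be any positive semidefinite matrix. The analysis for $r=m/l$ does not use the structure (4), so it still gives the second term in (1). That term is then optimal up to a constant for every $l$. To see this, define $U$ through (12) with $Z'$ in place of $Z$. The condition $d^2\le n$ is no longer needed, and the proof applies with $n=b$ and with $\rho$ replaced by its second term.

For $l=1$, the threshold is therefore of order $m/\ln m$ for general matrices and of order $(m/\ln m)^{1/3}$ for consensus networks. The difference arises because an agent applies one gain to the sum of its neighbors' messages. In networks, the two terms in (1) cross when $l$ is of order $(m/\ln m)^{2/3}$. Sharing fewer entries than this does not raise the order of the threshold.

## VII. Conclusion

This paper determined, up to universal constants and assuming $\mathrm{NP}\ne\mathrm{RP}$, the best polynomial-time ratio for jointly designing the selection matrices and covariance of a one-step attack on the BR-CDF. A semidefinite design attains the ratio (1), independently of the number of agents, and a reduction from unique games shows that it cannot be improved. The lower bound extends to the exact steady-state NMSE increase when the shift is coprime to the state dimension. A matching design for that objective remains open.
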